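# When can word frequencies replace the LZ77 test? A percolation threshold for rearrangements of a random word

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryabko showed that the LZ77 randomness test rejects sequences which pass word-frequency tests with fixed parameters. We ask how long the counted words must be before their frequencies can replace this test. We consider greedy LZ77, with Ryabko's encoding of pointers and lengths, on binary words of length $n\to\infty$. A rearrangement of a word keeps its first $s-1$ letters and the counts of all its $s$-letter subwords. There is a phase transition at an explicit constant $\lambda_c=0.7203\ldots$ If $\liminf n/2^s>\lambda_c$, almost every word has a rearrangement on which LZ77 saves $\Omega(n/(\log\log n)^2)$ bits. If $\limsup n/2^s<\lambda_c$, then for almost every word no rearrangement saves more than $O(n\log\log n/\log n)$ bits, and if $n/2^s\le1/4$, none saves anything. For $s\le\log_2n+0.47$, every test based on these counts, with significance level bounded away from one, accepts $2^{n-o(n)}$ words that the LZ77 test rejects at a given fixed level. For $s=\lceil\log_2n\rceil+2$, one such test of vanishing level rejects all of them.

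**Keywords:** random number generator, battery of tests, Lempel–Ziv code, word frequencies, de Bruijn graph, percolation, Hausdorff dimension.

## I. Introduction

Batteries for random number generators usually contain tests that count subwords, such as the serial and approximate entropy tests of [3]. Any data compressor also gives a test [2]. Ryabko [1] proposed to compare tests through the sets of sequences they accept. He showed that the test based on the LZ77 code [4] rejects a set of sequences of positive Hausdorff dimension that pass Markov frequency tests of fixed memory and block length.

Two recommendations are made in [1]: the length $s$ of the counted words should grow with the sample length $n$, and a dictionary test should be added to the battery. This raises a question. *How fast must $s$ grow for the first recommendation to make the second unnecessary?*

We allow a frequency test to be an arbitrary function of the $s$-word counts of the whole sample. Such a test can replace the LZ77 test only if a typical word does not share its counts with a compressible word. We therefore study the largest number of bits that LZ77 saves on a rearrangement of a random word. Let $\lambda_c=0.7203\ldots$ be the positive root of

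$$\Phi(\lambda):=\sum_{j\ge2}\frac{(j-1)^2\,\lambda^j}{j!\,(1-2^{1-j})}=1. \tag{1}$$

For fixed $\lambda$, we prove that the following bounds hold with probability tending to one.

| Range | Largest saving over all rearrangements |
|---|---|
| $n/2^s\ge\lambda>\lambda_c$ | at least $cn/(\log\log n)^2$ |
| $n/2^s\le\lambda<\lambda_c$ | at most $O(n\log\log n/\log n)$ |
| $n/2^s\le1/4$ | negative |

The constant $\lambda_c$ comes from oriented percolation of the words that occur at least twice. For the LZ77 test with a critical value such as $n/\sqrt{\log n}$, the word length needed to replace it has a sharp threshold at $\log_2n+0.4732\ldots$ For the LZ77 test at a fixed significance level, the needed length lies between $\log_2n+0.47$ and $\lceil\log_2n\rceil+2$.

The closest earlier result is due to Raskhodnikova, Ron, Rubinfeld and Smith [5]; see also [6]. It says that a word with $d_s$ distinct subwords of length $s$ has at least $d_s/s$ LZ77 phrases. When $n/2^s\to\lambda$, a random word has $d_s\sim n(1-e^{-\lambda})/\lambda$. Their bound thus leaves room for a linear saving at every $\lambda>0$ and shows no transition. Gagie [7] and Gańczorz [8] compare compression with empirical entropy of large order. The description of rearrangements by Euler trails is classical [9], [10]. The counts determine a random word only when $s$ reaches about $2\log_2n$ [11], [12], so they certify LZ77-incompressibility at about half that length.

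Section II contains the definitions and two lemmas. Section III treats word lengths above the threshold, and Section IV those below it. Section V discusses the consequences for batteries and what remains open. The lemmas are proved in the Appendix.

## II. Definitions and preliminaries

Logarithms are binary. A *random word* is uniformly distributed among the binary words of its length. The significance level of a test is the probability that it rejects a random word. Constants may depend on $\lambda$ and on the integer code below.

### The LZ77 test

The code cuts $x=x_1\ldots x_n$ into $z$ phrases. Each phrase is the longest prefix of the remaining text that occurs in the text already parsed, or a single new letter if there is no such prefix. Our proofs also apply if the earlier occurrence may overlap the phrase.

A new letter costs $O(1)$ bits. Any other phrase is encoded by its length $l_i$ and the position $p_i$ of an earlier occurrence, at cost $\kappa_i=|C(p_i)|+|C(l_i)|$. As in [1], $C$ is a prefix code with

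$$|C(m)|=\log m+2\log\log(m+1)+O(1). \tag{2}$$

The statistic is $\tau_{LZ}(x)=n-\sum_i\kappa_i$. At level $\alpha$, the test $T_{LZ}$ rejects $x$ if $\tau_{LZ}(x)\ge\log(1/\alpha)$.

We need some standard counting facts. Suppose that phrase $i$ is $w$ and is followed by the letter $b$. Then $wb$ lies within the first $i+1$ phrases, so no phrase of index at least $i+2$ is $w$ followed by $b$. Allowing for the last phrase, *no word is a phrase more than five times*. Hence $O(2^t)$ phrases have length at most $t$, and $O(2^t)$ phrases have cost at most $t$.

In particular, a collection of phrases of total length at most $m$ has at most

$$\frac{m}{\log n-2\log\log n}+O\Big(\frac n{\log^2n}\Big) \tag{3}$$

members, and $z=O(n/\log n)$. Using (2) and $\log l\le\log\log n+l/\log n$, we obtain

$$\sum_i\kappa_i\le z\log n+O\Big(\frac{n\log\log n}{\log n}\Big). \tag{4}$$

### Frequency tests and rearrangements

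Let $N_x(w)$ be the number of occurrences of $w$ in $x$, overlaps included, and let $1\le s\le n$. We write $y\sim_sx$ if $x$ and $y$ have the same first $s-1$ letters and $N_y(w)=N_x(w)$ for all $w\in\{0,1\}^s$. Such words also have the same last $s-1$ letters and the same counts of shorter words. So $y\sim_sx$ implies $y\sim_{s'}x$ for $s'\le s$.

A *frequency test of order $s$* is a test whose critical region is a union of classes of $\sim_s$. Examples are the serial test and the Krichevsky tests of memory less than $s$ applied to the sample as one block. Any battery of such tests is again a frequency test. Put

$$\Delta_s(x)=\max\{\tau_{LZ}(y):y\sim_sx\}.$$

This quantity is nonincreasing in $s$. Among frequency tests of order $s$ that reject every word with $\tau_{LZ}\ge t$, the smallest critical region is $\{\Delta_s\ge t\}$.

### The de Bruijn graph and the Poisson tree

The vertices of the de Bruijn graph are the words of length $s-1$. A word of length $s$ is an edge from its prefix to its suffix. A *trail* is a directed walk without repeated edges. An edge $e$ is *double* in a word $u$ if $N_u(e)\ge2$.

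The walks of at most $r$ steps that continue an edge $e$ form a binary tree with root $e$. The walks leading to $e$ form a second such tree. Each node corresponds to the edge $e'$ that its walk reaches, and we label it by $N_u(e')$. This pair of labelled trees is the *$r$-neighbourhood* of $e$.

Its limit is the *Poisson tree*. The root label $\xi$ has the Poisson law $\pi$ of mean $\lambda$. A node with label $a$ has two children, with labels

$$Y+I_0\quad\text{and}\quad a-Y+I_1 .$$

Here $Y$ is binomial $(a,1/2)$ and $I_0,I_1$ are Poisson of mean $\lambda/2$, all drawn independently at each node. A forward and a backward tree are grown from the root, independently given $\xi$.

We shall also *mark* each edge of the graph, and each node of the Poisson tree, independently with probability $q$. The marks are part of the neighbourhood.

**Lemma 1.** *Fix $\lambda>0$, $q\in(0,1]$ and $b>0$. Let $u$ be a random word of length $\lceil\lambda2^s\rceil$ and let $r\le b\log s$. Let $g$ be a function of $r$-neighbourhoods with $|g|\le s^b$, and let $\mathbb Eg$ be its mean on the Poisson tree. For large $s$, with probability at least $1-\exp(-2^s/s^{O(1)})$,*

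$$\Big|2^{-s}\sum_eg(e)-\mathbb Eg\Big|\le s^{-3}.$$

*Changing one letter of $u$ changes $\sum_eg(e)$ by at most $s^{O(1)}$.*

### The growth rate of double walks

Let $Q(a,a')$ be the probability that a given child of a node with label $a$ has label $a'$. Let $Q_*$ be the restriction of this matrix to $a,a'\ge2$. Define $\theta(\lambda)$ as the operator norm of $2Q_*$ in $\ell^2(\pi)$.

**Lemma 2.** *The operator $Q$ is self-adjoint and positive. We have $\theta(\lambda)<1$ for $\lambda<\lambda_c$ and $\theta(\lambda)>1$ for $\lambda>\lambda_c$. Moreover, $\theta(1/4)<2^{-1/2}$.*

## III. Frequency tests with words longer than the threshold

Let $X_j(x)$ be the set of edges that begin a walk of $j+1$ edges, all double in $x$. Our statistic is

$$V_j(x)=\sum_{e\in X_j(x)}N_x(e).$$

It is computed in $j+1$ passes over the table of $s$-word counts.

**Theorem 1.** *Fix $0<\lambda<\lambda_c$, and let $x$ be a random word of length $n\le\lambda2^s$. For large $n$, the following hold with probability at least $1-\exp(-n/(\log n)^{O(1)})$.*

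*(i) $\Delta_s(x)\le O(n\log\log n/\log n)$.*

*(ii) If $\lambda=1/4$, then $\Delta_s(x)\le-cn\log\log n/\log n$ for a constant $c>0$.*

*Proof.* We first show that $V_j(x)$ is small, and then that this limits the phrase lengths in every rearrangement. By monotonicity, we may take the least $s$ with $n\le\lambda2^s$. Thus $s=\log n+O(1)$. Write $\theta=\theta(\lambda)$ and let $j=O(\log s)$.

Extend $x$ to a random word $u$ of length $\lceil\lambda2^s\rceil$. Put $g(e)=\min(N_u(e),s)$ for $e\notin X_j(u)$, and $g(e)=0$ otherwise. Then

$$V_j(x)\le V_j(u)\le|u|-\sum_eg(e). \tag{5}$$

In the Poisson tree, let $Z$ count the forward paths of $j$ steps from the root with all labels at least 2. With $\iota(a)=a$ for $a\ge2$,

$$\mathbb E[\xi Z]=\langle\iota,(2Q_*)^j\mathbf 1\rangle=O(\theta^j).$$

Hence $\mathbb Eg\ge\lambda-O(\theta^j)-\mathbb E(\xi-s)_+$. By Lemma 1, with the stated probability the right side of (5) is

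$$O\big(n\theta^j+n/s^2\big). \tag{6}$$

The rest of the proof is deterministic. Let $y\sim_sx$, and consider the phrases of $y$. Every $s$-letter subword of a phrase is double. If $l_i\ge s+j$, each of the first $l_i-s-j+1$ positions of phrase $i$ therefore starts an occurrence of an edge in $X_j(x)$. This gives the following variant of the counting argument in [5]:

$$\sum_i(l_i-s-j)_+\le V_j(x). \tag{7}$$

Put $\delta_i=\min(l_i,s+j)-\kappa_i$. By (7),

$$\tau_{LZ}(y)\le V_j(x)+\sum_i\delta_i. \tag{8}$$

Only $O(n/s^2)$ phrases cost less than $s-2\log s$, and together they contribute $O(n/s)$ to (8). Every other phrase has $\delta_i\le j+2\log s$.

For (i), take $j=\lceil\log s/\log(1/\theta)\rceil$. Then $V_j(x)=O(n/s)$. There are $O(n/s)$ phrases, so (8) proves the claim.

For (ii), Lemma 2 provides a rational $\varepsilon\in(0,1)$ with $\theta^{2-2\varepsilon}\le2^{-1-\varepsilon}$. Take $j=\lceil(2-2\varepsilon)\log s\rceil$. By (6), for a constant $c_1$,

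$$V_j(x)\le c_1n/s^{1+\varepsilon}. \tag{9}$$

Call a phrase *exceptional* if $\delta_i>-\varepsilon\log s$. We count these phrases in three groups.

- By (7), at most $V_j(x)$ phrases have $l_i>s+j$.
- Among the others, $O(s\sqrt n)$ have $l_i<s/2$ or $p_i<\sqrt n$.
- For the rest, (2) gives $\kappa_i\ge\log p_i+3\log s-O(1)$. An exceptional phrase then has $p_i=O(2^{l_i}s^{\varepsilon-3})$. Each pair $(p_i,l_i)$ is used at most five times, so there are $O(2^{s+j}s^{\varepsilon-3})=O(n/s^{1+\varepsilon})$ such phrases.

Thus $O(n/s^{1+\varepsilon})$ phrases are exceptional. By the bounds following (8), they contribute at most $O(n/s)$. By (7), the total number of phrases is at least $(n-V_j(x))/(s+j)=(1-o(1))n/s$. Therefore $\tau_{LZ}(y)\le-(\varepsilon-o(1))\,n\log s/s$. ∎

We can express part (ii) in the terms of [1]. For a test $T$, let $R_T$ be the set of infinite sequences on whose prefixes its statistic is bounded above. Let $\dim$ denote Hausdorff dimension.

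**Corollary 1.** *There is a computable test $T_V$ which, on words of large length $n$, is a frequency test of order $\lceil\log n\rceil+2$, and which satisfies*

$$R_{T_V}\subset R_{T_{LZ}},\qquad\dim(R_{T_{LZ}}\setminus R_{T_V})=1.$$

*Proof.* Let $E_n$ consist of the words that violate (9) or have more than $n/2+n^{4/5}$ zeros. By the preceding proof and Hoeffding's inequality, $P(E_n)\le2^{-\sqrt n}$ for all $n\ge n_0$. Let the statistic of $T_V$ be $\sqrt n$ on $E_n$ for $n\ge n_0$, and zero otherwise. Rejecting when it reaches $\log(1/\alpha)$ gives level at most $\alpha$. A sequence in $R_{T_V}$ satisfies (9) for all large $n$, so it lies in $R_{T_{LZ}}$.

Now take an infinite fair-coin sequence. Overwrite with zeros a fixed set of positions that has $(1+o(1))n^{9/10}$ elements up to $n$. This changes the right side of (5) by at most $n^{9/10}s^{O(1)}$. By the Borel–Cantelli lemma, the new sequence almost surely satisfies (9), with a larger constant, for all large $n$. Hence it lies in $R_{T_{LZ}}$. Its excess of zeros almost surely puts it outside $R_{T_V}$. Its law gives every cylinder of length $n$ mass at most $2^{-n+o(n)}$, so the mass distribution principle gives dimension one. ∎

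## IV. Frequency tests with words shorter than the threshold

**Theorem 2.** *Fix $\lambda>\lambda_c$. There is $c>0$ such that the following hold as $n\to\infty$ with $n\ge\lambda2^s$.*

*(i) A random word $x$ of length $n$ satisfies $\Delta_s(x)\ge cn/(\log\log n)^2$ with probability $1-o(1)$.*

*(ii) For fixed $\alpha<1$, every frequency test of order $s$ and level at most $\alpha$ accepts $2^{n-o(n)}$ words $y$ with $\tau_{LZ}(y)\ge cn/(\log\log n)^2$.*

*Proof.* The plan is to build an almost conserved flow on the double edges and round it to many long disjoint trails. We then reroute $x$ so that it runs twice along these trails.

We may take the largest $s$ with $n\ge\lambda2^s$. Fix $\lambda'\in(\lambda_c,\lambda)$ and write $x=uv$ with $|u|=\lceil\lambda'2^s\rceil$. Both $|u|$ and $|v|$ are of order $2^s$. Steps 1–3 use only $u$ and the Poisson tree of parameter $\lambda'$.

*Step 1: a flow on the double edges.* Let $\theta_K$ be the Perron eigenvalue of the positive matrix $(2Q(a,a'))_{2\le a,a'\le K}$. By self-adjointness, $\theta_K\to\theta(\lambda')>1$. Fix $K$ with $\theta_K>1$ and a positive right eigenvector $h$. Put

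$$\gamma=\theta_K^{1/5},\qquad q=\gamma^{-4},\qquad\text{so that }q\theta_K=\gamma>1.$$

Mark the edges with probability $q$. Call $e$ *open* if it is marked and $2\le N_u(e)\le K$. The marks will serve to exclude short cycles in Step 2. Define

$$B_j(e)=\gamma^{-j}\sum h(N_u(e_j)),$$

where the sum is over walks $e=e_0,e_1,\ldots,e_j$ of open edges. Define $A_j(e)$ in the same way with backward walks.

On the Poisson tree, $B_j$ is a nonnegative martingale and $B_0$ is bounded. Given the tree to depth $j$, the increment $B_{j+1}-B_j$ is a sum of $O(\gamma^jB_j)$ independent centred variables, each of size $O(\gamma^{-j})$. Consequently

$$\mathbb E(B_{j+1}-B_j)^2=O(\gamma^{-j}). \tag{10}$$

By Hoeffding's lemma, the conditional mean of $\exp(tB_{j+1})$ is at most $\exp((t+c_2t^2\gamma^{-j})B_j)$ for a constant $c_2$. Fix $t>0$ with $4c_2t\sum_{j\ge0}\gamma^{-j}\le1$. When this bound is iterated down to depth zero, the coefficient stays at most $2t$. Thus

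$$\sup_j\mathbb E\exp(tB_j)<\infty. \tag{11}$$

The same statements hold for $A_j$. The two martingales are independent given the label and mark of the root, so $\mathbb E[A_jB_j]=\mathbb EB_0^2=:c_0>0$.

Set $r=\lceil4\log s/\log\gamma\rceil$ and $M=(4/t)\ln s$. Call an open edge *good* if $A_r(e)\le M$ and $B_r(e)\le M$. Put

$$f(e)=M^{-2}A_r(e)B_r(e)\,\mathbf 1\{e\text{ is good}\}\in[0,1].$$

This is a truncated local form of Parry's product of left and right eigenvectors [13]. Define its imbalance by

$$I(f)=\sum_w\Big|\sum_{e\text{ into }w}f(e)-\sum_{e\text{ out of }w}f(e)\Big|.$$

At every vertex $w$, the definitions give

$$\sum_{e\text{ into }w}A_r(e)B_{r+1}(e)=\gamma^{-1}\sum_{e\text{ into }w}A_r(e)\sum_{e'\text{ out of }w}B_r(e')=\sum_{e'\text{ out of }w}A_{r+1}(e')B_r(e').$$

Hence $I(f)\le\sum_eg(e)$, where

$$g=|f-M^{-2}A_rB_{r+1}|+|f-M^{-2}A_{r+1}B_r|.$$

By (10), (11) and the Cauchy–Schwarz inequality,

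$$\mathbb Eg=O\big(\gamma^{-r/2}+\exp(-tM/2)\big)=O(s^{-2}),\qquad\mathbb Ef=(c_0-o(1))M^{-2}.$$

Lemma 1 now shows that, with probability $1-o(1)$,

$$\sum_ef(e)-4s\,I(f)\ge\frac{c_02^s}{2M^2}. \tag{12}$$

*Step 2: there are few short closed trails of good edges.* A good edge has $O(M\gamma^r)$ continuations by $r$ open edges. Since $\log M=o(r)$, the number of walks of at most $3s$ good edges is always at most

$$3s\,2^{s+r}\big(O(M)\gamma^r\big)^{3s/r}=2^{s+o(s)}\gamma^{3s}. \tag{13}$$

A closed trail of length $\ell$ with a distinguished first edge is determined by $\ell$ letters. For $\ell\le s$, the expected number of fully marked closed trails is therefore at most $(2q)^\ell\le2^s\gamma^{-4s}$. Here $2q>1$ because $\theta_K\le2$.

For $s<\ell<4s$, a closed trail is determined by its first $\ell-s+1$ edges. Let $G$ be the event that these edges are good. Marking the other $s-1$ edges of the trail can only increase $A_r$ and $B_r$, and it does not affect whether the first edges are open. So $G$ is decreasing in those $s-1$ marks, and the whole trail is good with probability at most $q^{s-1}P(G)$.

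Summing and using (13), the expected number of good closed trails shorter than $4s$ is at most $2^{s+o(s)}\gamma^{-s}$. With probability $1-o(1)$, they cover $o(2^s/M^2)$ edges.

*Step 3: rounding.* Consider maximizing the left side of (12) over all functions with values in $[0,1]$ supported on good edges. This is a minimum-cost circulation problem. Give the good edges capacity 1 and cost $-1$, and join an extra vertex to every vertex, in both directions, with capacity 2 and cost $4s$. A circulation problem with integer capacities has an integer optimum [14]. So there is a set $F$ of good edges with

$$|F|-4s\,I(\mathbf 1_F)\ge\frac{c_02^s}{2M^2}.$$

Decompose $F$ into closed trails and at most $I(\mathbf 1_F)$ other trails. Discard the closed trails shorter than $4s$, and cut everything else into pieces of $4s$ edges. The cutting wastes at most half of each remaining closed trail and fewer than $4s$ edges of each other trail.

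Thus, for a constant $c_3>0$ and with probability $1-o(1)$, there are

$$J=\lceil c_3n/(s\log^2s)\rceil$$

edge-disjoint trails, each consisting of $4s$ edges that are double in $u$. This property does not involve the marks, so we choose the trails as a function of $u$ alone.

*Step 4: rerouting.* Regard each occurrence of an $s$-letter word in $u$ as a separate *arc*. Add an auxiliary arc from the last vertex of $u$ to the first. A *routing* is a permutation of the arcs in which the successor of every arc starts where that arc ends. The word $u$ defines a routing with one cycle. Conversely, a routing with one cycle, read from the auxiliary arc, spells a rearrangement. If two arcs in different cycles end at the same vertex, exchanging their successors merges the two cycles.

For each of the $J$ trails, choose two disjoint sequences of arcs that run along it. In each sequence $a_1,\ldots,a_{4s}$, prescribe $a_{i+1}$ as the successor of $a_i$ for $i<4s$, and call $a_1,\ldots,a_{3s}$ *protected*. These prescriptions give partial matchings of incoming to outgoing arcs at $O(sJ)$ vertices. Complete those matchings by a fixed rule, and keep the routing of $u$ elsewhere.

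Next replace the auxiliary arc by the remaining arcs of $x$, followed by a new auxiliary arc. Call the cycle containing them the *main cycle*. The other cycles depend only on $u$. We must merge them into the main cycle while changing few successors of protected arcs.

Let $k=\lfloor s/2\rfloor$. At most $2^{k+1}$ vertices have a period at most $k$. The expected number of arcs of $u$ entering such vertices is $O(\sqrt n)$, and this also bounds the expected number of cycles through them.

On any other cycle, every $k+1$ consecutive vertices are distinct. There are therefore $O(n/s)$ such cycles. Each has $k$ consecutive unprotected arcs, since a cycle containing a protected arc also contains the last $s$ arcs of its sequence.

Fix such a cycle, other than the main one. Let $W$ be the set of end vertices of these $k$ arcs, and let $H$ count the occurrences in $v$ of words from $W$. Conditionally on $u$, we have $EH=\Theta(k)$. Disjoint windows of $v$ are independent. Two overlapping windows at distance $d$ both lie in $W$ with probability at most $k2^{1-s}\min(1,k2^{-d})$. Hence $\operatorname{Var}H=O(k\log k)$, and Chebyshev's inequality gives

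$$P(H=0\mid u)=O(\log s/s).$$

If $H>0$, we merge this cycle into the main cycle by exchanging the successors of two unprotected arcs.

After doing this wherever possible, the expected number of cycles left is $O(\sqrt n+n\log s/s^2)=o(J)$. So with probability $1-o(1)$, at most $J/4$ cycles remain. The arcs of $x$ form a connected graph, so we can merge the remaining cycles one at a time at shared vertices. Each exchange affects at most two of the $J$ trails.

We obtain a word $y=y(x)\sim_sx$. For some $J'\ge J/2$ of the trails, all protected arcs have kept their prescribed successors.

*Step 5: the saving.* Each of these $J'$ trails gives two equal disjoint segments of $y$, formed by the last letters of its protected arcs. They have $3s$ letters each. Take the later segment of every pair. These $J'$ segments are disjoint.

A phrase that starts inside such a segment reaches at least its end, because the earlier copy has already been parsed. So at most two phrases meet each segment. Applying (3) to all other phrases gives

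$$z\le2J'+\frac{n-3sJ'}{\log n-2\log\log n}+O(n/s^2).$$

By (4) and $s=\log n+O(1)$,

$$\tau_{LZ}(y)\ge3sJ'-2J'\log n-O(n\log s/s)\ge\frac{cn}{(\log\log n)^2}.$$

This proves (i).

*Step 6: counting the rearrangements.* The routings of $x$ and $y(x)$ differ on a set $D$ of $O(sJ+n/s)=O(n/\log^2s)$ vertices. Let $d(w)=N_x(w)=N_y(w)$ be the number of arcs leaving the vertex $w$.

Two different windows of length $s-1$ in a random word are equal with probability $2^{1-s}$, even when they overlap. Thus $E\sum_wd(w)^2=O(n)$. After discarding a further fraction $o(1)$ of the words $x$, we have $\sum_wd(w)^2\le n\sqrt{\log s}$.

The word $x$ is determined by $y$, the set $D$, and a permutation of the arcs leaving each vertex of $D$. There are $2^{o(n)}$ choices of $D$. By Hölder's inequality,

$$\sum_{w\in D}\log\big(d(w)!\big)=O\Big(\sum_{w\in D}d(w)^{4/3}\Big)=O\Big(|D|^{1/3}\big(n\sqrt{\log s}\big)^{2/3}\Big)=o(n).$$

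So each $y$ has at most $2^{o(n)}$ preimages. A frequency test of level at most $\alpha$ accepts at least $(1-\alpha-o(1))2^n$ of the retained words $x$, and it accepts their images too. This proves (ii). ∎

Theorems 1(i) and 2(i) together give the sharp threshold.

**Corollary 2.** *Let $n\log\log n/\log n=o(t_n)$ and $t_n=o(n/(\log\log n)^2)$, with $t_n>0$. Consider the least significance level of a frequency test of order $s=s(n)$ that rejects every word with $\tau_{LZ}\ge t_n$. It tends to $0$ if $\limsup n/2^s<\lambda_c$, and to $1$ if $\liminf n/2^s>\lambda_c$.*

**Comment.** The two-faced processes used in [1] have the same expected counts of short words as a fair coin. Under the assumptions of Theorem 2, put $y(x)=x$ when the construction fails. Then $y(x)$ is a source whose $s$-word counts have exactly the same *joint distribution* as those of a fair coin. Nevertheless, $T_{LZ}$ rejects it at every fixed level with probability tending to one.

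## V. Conclusion

The results give two recommendations for large samples. If a battery uses only whole-sample counts of words of length at most $\log n+0.47$, the LZ77 test adds to it, however those counts are processed. This covers the word lengths $O(\log\log n)$ and $O(\sqrt{\log n})$ suggested in [1]. If the battery counts words of length $\lceil\log n\rceil+2$, then the statistic $V_j$ rejects everything that the LZ77 test rejects, at a vanishing significance level. It needs $O(n\log\log n)$ table operations.

All these statements are asymptotic, and we have not estimated the sample length from which they apply. Theorem 2 concerns one sample of a given length, and does not cover tests that inspect every prefix.

Two questions remain open. For the LZ77 test at a fixed level, we have not decided the range $1/4<n/2^s\le\lambda_c$. When $n$ is a power of two, this is the single value $s=\log n+1$. We also do not know whether the saving in Theorem 2 can be made linear in $n$.

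## VI. Appendix

### A. Poisson approximation: proof of Lemma 1

We use the following case of [15, Theorem 2]. Suppose that each indicator in a finite family is independent of the collection of indicators outside a specified neighbourhood containing it. Let $b_1$ be the sum of the products of the means over ordered neighbouring pairs, equal pairs included. Let $b_2$ be the sum of the means of the products over distinct ordered neighbouring pairs. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means.

Write $e=e_1me_2$ with $|e_1|=|e_2|=r$, and put $k=|m|=s-2r$. For each window of length $s+2r$ in $u$, and each pair $c,d\in\{0,1\}^{2r}$, take the indicator that the window equals $cmd$. Two indicators are neighbours if their windows overlap.

Two different windows of length $k$ are equal with probability $2^{-k}$. Therefore the sum of $b_1+b_2$ over all $m$ is $O(s2^{s-k})$, and its sum over all $e$ is $O(s16^r)=s^{O(1)}$.

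We may thus replace the counts $N_u(cmd)$ by independent Poisson variables of mean $\lambda4^{-r}$. We also ignore occurrences of $m$ within $2r$ letters of an end of $u$, and edges for which $m$ has a period at most $2r$. The total variation errors, including the rounding of the means, sum over $e$ to $s^{O(1)}$. For the remaining edges, different nodes of the neighbourhood correspond to different edges, so their marks are independent.

Regard the Poisson points as particles carrying words $cmd$. Index their letters by $1-r,\ldots,s+r$, with $e$ aligned at positions $1,\ldots,s$. The forward node reached by a word $w$ of length $i\le r$ counts the particles that agree with $ew$ at positions $i+1,\ldots,s+i$.

For $i<r$, each such particle passes to one child, according to its letter at position $s+i+1$. Each child also receives newcomers, which disagree with $e$ at position $i+1$. Their number is Poisson of mean $\lambda/2$.

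The newcomer classes of different forward nodes are disjoint: the last disagreement with $e$ determines the depth, and the later letters determine the node. Forward newcomers agree with $e_2$ but not with $e_1$. Backward newcomers do the opposite, and root particles agree with both. All these classes are therefore disjoint and independent. The letters that steer a particle after it enters a tree are independent fair bits. This is exactly the Poisson tree, and hence

$$\Big|E\sum_eg(e)-2^s\,\mathbb Eg\Big|\le s^{O(1)}.$$

One letter affects at most $2s$ counts, and each count or mark belongs to at most $2^{r+2}$ neighbourhoods. So changing a letter or a mark changes the sum by at most $L=s^{O(1)}$. McDiarmid's inequality [16] says that a function of $N$ independent variables with this property deviates from its mean by $a$ or more with probability at most $2\exp(-2a^2/(NL^2))$. Taking $N=O(2^s)$ and $a=2^{s-1}s^{-3}$ completes the proof. ∎

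### B. The critical constant: proof of Lemma 2

Define the Charlier polynomials $P_j$ by

$$G_t(a)=\exp(t)\,(1-t/\lambda)^a=\sum_{j\ge0}P_j(a)\,t^j/j!.$$

With $w_j=(\lambda^j/j!)^{1/2}$, the functions $w_jP_j$ form an orthonormal basis of $\ell^2(\pi)$ [17]. Direct calculation gives $QG_t=G_{t/2}$, so $QP_j=2^{-j}P_j$. Thus $Q$ is self-adjoint, positive and compact. It follows that $\theta(\lambda)$ is the attained maximum of $\langle\varphi,2Q\varphi\rangle$ over unit vectors with $\varphi(0)=\varphi(1)=0$.

Write $\varphi=\sum_j\varphi_jw_jP_j$. Since $P_j(0)=1$ and $P_j(1)=1-j/\lambda$, the two constraints are equivalent to

$$\varphi_0=\sum_{j\ge2}(j-1)w_j\varphi_j,\qquad\varphi_1=-\lambda^{-1/2}\sum_{j\ge2}jw_j\varphi_j.$$

The square-summable sequence $(\varphi_j)_{j\ge2}$ is arbitrary. For $1/2<\rho\le1$ and $j\ge2$, put

$$\psi_j=\sqrt{\rho-2^{1-j}}\;\varphi_j,\qquad\mu_j=\frac{\lambda^j}{j!\,(\rho-2^{1-j})},$$

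$$a_j=(j-1)\sqrt{(2-\rho)\mu_j},\qquad b_j=j\sqrt{(1-\rho)\mu_j/\lambda}.$$

With ordinary scalar products of sequences on the right,

$$\langle\varphi,(2Q-\rho)\varphi\rangle=(a\cdot\psi)^2+(b\cdot\psi)^2-\psi\cdot\psi. \tag{14}$$

For $\rho=1$ we have $b=0$ and $a\cdot a=\Phi(\lambda)$. The form (14) is negative on all nonzero vectors if $\Phi(\lambda)<1$, and it is positive at $\psi=a$ if $\Phi(\lambda)>1$. Since $\Phi$ is strictly increasing, this proves the assertions about $\lambda_c$.

Now take $\lambda=1/4$ and $\rho=2^{-1/2}$. Let $\nu_1,\nu_2$ be the eigenvalues of the Gram matrix of $a$ and $b$. For $j=2,3,4,5$, the values of $a_j^2+b_j^2$ are less than

$$0.90219,\quad0.08954,\quad0.00850,\quad0.00064.$$

The value for $j=6$ is less than $0.00004$, and each later value is less than half the preceding one. Hence $\nu_1+\nu_2<1.001$. By Lagrange's identity,

$$\nu_1\nu_2\ge(a_2b_3-a_3b_2)^2=4(2-\rho)(1-\rho)\mu_2\mu_3>0.0013.$$

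So $(1-\nu_1)(1-\nu_2)>0$. As their sum is less than 2, both eigenvalues are less than 1. The form (14) is therefore negative on all nonzero vectors, and $\theta(1/4)<2^{-1/2}$. ∎
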